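\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}
\begin{center}
{\Large\bf A sharp Berry--Esseen bound for variations\\ of an arbitrary stationary Gaussian sequence}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small\noindent{\bf Abstract:} We approximate the standardized partial sum of a smooth even function of Hermite rank two of a stationary Gaussian sequence by a weighted sum of chi-squares plus an independent normal variable. The Wasserstein error is at most $C\eta_n$, where $\eta_n$ is the root mean square of the entries of the correlation matrix and $C$ depends only on the function. Nothing is assumed about the covariance, and for the fourth power the order $\eta_n$ is exact for every covariance. In total variation the best universal bound is $C\sqrt{\eta_n}$, and it becomes $C\eta_n$ unless the correlation matrix is close to rank two. One estimate thus covers the central, critical and non-central regimes. We also treat higher even ranks and the fractional Ornstein--Uhlenbeck process.

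\medskip\noindent{\bf Key words:} Berry--Esseen bounds; long memory; reduction principle; total variation; Malliavin calculus; power variations.}

\section{Introduction}

Moment estimators for a Gaussian model are built from sums $\sum_{i<n}f(Y_i)$, where $Y$ is a centered stationary Gaussian sequence with unit variance and covariance $r$. Let $F_n$ be such a sum, standardized, and let $N$ be a standard normal variable independent of $Y$. For an even polynomial $f$ with a nonzero second Hermite coefficient, Es-Sebaiy and Viens \cite[Theorem 2]{EV} (see also \cite{EV2}) proved that $d_{TV}(F_n,N)\le C\kappa_{4,n}^{1/4}$. Here $\kappa_{j,n}$ is the $j$th cumulant of the standardized quadratic variation. When $r(k)$ behaves like $|k|^{-\alpha}$, they obtain the rate $(\log n)^{-1/4}$ for $\alpha=\frac12$, and convergence in law to a Rosenblatt variable for $\alpha<\frac12$. The related work falls into three groups.

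\begin{itemize}
\item \emph{Normal approximation.} For the quadratic variation the exact rate is $\kappa_{3,n}$ \cite{BBNP,NP,NV}. For smooth $f$ of rank two and $\sum r(k)^2<\infty$, Nualart and Zhou \cite{NZ} obtained the bound $Cn^{-1/2}(\sum_{|k|\le n}|r(k)|^{3/2})^2$. Less regular functions are treated in \cite{NNP}. For polynomials, the Edgeworth expansions of Mansanarez \cite{Man} reduce the error to a power of the Stein discrepancy. That quantity is only logarithmically small for $\alpha=\frac12$, and it is not small for $\alpha<\frac12$.

\item \emph{Non-central approximation.} Rates are known for Hermite variations of fractional Brownian motion \cite{BN}. For general $f$ they are known in the Kolmogorov distance, under assumptions on the singularity of the spectral density \cite{ALOV}.

\item \emph{Reduction to the leading chaos.} This principle goes back to \cite{Ta,DM}, and it is used without regular variation in \cite{MN}. The asymptotic independence of Gaussian and Rosenblatt components is studied in \cite{NR}. Tudor \cite{Tu} quantifies it for Hermite variations of fractional Brownian motion.
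\end{itemize}

Our purpose is a single sharp estimate that holds for all covariances. Let $G_n$ be obtained from $F_n$ by keeping its second chaos component and replacing the rest by an independent normal variable of the same variance. Its law is explicit in terms of the eigenvalues of the correlation matrix. We prove in Theorem \ref{main} that
\[
d_W(F_n,G_n)\le C\eta_n,\qquad d_{TV}(F_n,G_n)\le \frac{C\eta_n}{\sqrt{\eta_n+\varepsilon_n}},\qquad
\eta_n^2=\frac1{n^2}\sum_{i,l=0}^{n-1}r(i-l)^2 .
\]
The constant depends only on $f$, and $\varepsilon_n$ is the relative distance from the correlation matrix to the matrices of rank two. The quantity $\eta_n$ tends to zero for every ergodic sequence. Theorem \ref{lower} gives matching lower bounds. For $r(k)\sim c_0|k|^{-\alpha}$ with $c_0>0$, the resulting rates are the following.
\[
\begin{array}{c|ccc}
 & \frac12<\alpha<\frac23 & \alpha=\frac12 & 0<\alpha<\frac12\\[2pt]\hline
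d_{TV}(F_n,N),\text{ bound of \cite{EV}} & n^{1/2-\alpha} & (\log n)^{-1/4} & \text{---}\\
d_{TV}(F_n,N),\text{ exact order} & n^{3/2-3\alpha} & (\log n)^{-3/2} & 1\\
d_{TV}(F_n,G_n),\text{ Theorem \ref{main}} & n^{-1/2} & (n^{-1}\log n)^{1/2} & n^{-\alpha}
\end{array}
\]
In particular, the classical rate $n^{-1/2}$ holds under the sole condition $\sum r(k)^2<\infty$. Both parts of the theorem of \cite{EV} follow in a stronger form (Corollary \ref{limits}). Theorem \ref{higher} treats even functions of higher rank, where we do not claim sharpness. Functions that are not even, or not smooth, are not considered.

The proof uses the usual Gaussian interpolation and the shift operator of \cite{NZ}. Passing from smooth to bounded test functions by integration by parts is also a familiar idea, see \cite{BCP}. Two further ingredients give uniformity in the covariance. The first is the identity (\ref{res}), which accounts exactly for the interaction with the quadratic part. The resolvent in it is the one that appears in the characteristic function of a Gaussian quadratic form. The second is the inequality (\ref{beta}), which shows that the quadratic part provides enough smoothing at every frequency up to $1/\eta_n$.

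\section{Tools from Gaussian analysis and Malliavin calculus}

We refer to \cite{Nu,NPb} for background. We write $d_{TV}(F,G)=\sup_A|P(F\in A)-P(G\in A)|$, and $d_W(F,G)$ for the supremum of $|Eh(F)-Eh(G)|$ over $1$-Lipschitz functions $h$. To bound these distances it suffices to consider Schwartz functions with $\|h\|_\infty\le1$ and $\|h'\|_\infty\le1$, respectively. Our Fourier convention is $h(x)=\int e^{\ii tx}\hat h(t)\,dt$. We fix a smooth even function $\chi$ that equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$.

Let $H_k$ be the monic Hermite polynomials. Let $\mathbb D^\infty$ be the class of smooth $u:\R\to\R$ such that $u^{(k)}(N)$ has all moments, for every $k\ge0$. We say that $u=\sum c_kH_k$ has rank at least $j$ if $c_k=0$ for $k<j$. The shift $Su=\sum_{k\ge1}c_kH_{k-1}$ preserves $\mathbb D^\infty$ \cite[Lemma 2.3]{NZ}.

Fix $n$, and put $R=(r(i-l))_{0\le i,l<n}$ and $\rho_j=\sum_{|k|<n}|r(k)|^j$, with $0^0=1$. The matrices $R^{\circ j}=(R_{il}^j)$ and $A_j=(|R_{il}|^j)$ have operator norm at most $\rho_j$. For even $j\ge2$,
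\begin{equation}\label{fejer}
\sum_{i,l}R_{il}^j\le n\rho_j\le4\sum_{i,l}R_{il}^j .
\end{equation}
Indeed, the variance of $\sum_{i<2n}H_j(Y_i)$ is at least $j!\,n\rho_j$, and at most four times the variance of $\sum_{i<n}H_j(Y_i)$.

We realize $Y_i=\langle e_i,\xi\rangle$ for $0\le i<n$, where $\xi$ is a standard Gaussian vector of dimension $\max(n,3)$. Then $D$ is the gradient, and its adjoint is $\delta(w)=\langle\xi,w\rangle-\tr Dw$. If $u$ has rank at least $j$, then $u(Y_i)=\delta^j(S^ju(Y_i)e_i^{\otimes j})$. We write $|\cdot|$ for Euclidean and Hilbert--Schmidt norms, and extend $\langle\cdot,\cdot\rangle$ bilinearly to complex vectors.

For a scalar or tensor valued smooth function $Z$ of $\xi$, we write
\[
Z=\cO(a)\quad\text{if}\quad \|D^kZ\|_{L^p}\le C_{k,p}\,a\quad\text{for all }k\ge0,\ 2\le p<\infty .
\]
The constants may depend on the fixed functions involved. They never depend on $n$, on $r$, or on running parameters such as $s,t,T$. We use three standard facts, all with dimension-free constants.
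\begin{itemize}
\item A product or contraction of $\cO(a)$ and $\cO(b)$ is $\cO(ab)$.
\item The operators $D$ and $\delta$ preserve $\cO(a)$, by Meyer's inequalities \cite[Section 1.5]{Nu}.
\item If $Z$ is an even function of $\xi$ and $D^2Z=\cO(a)$, then $Z-EZ=\cO(a)$. This is the $L^p$ Poincar\'e inequality applied twice, since $E[DZ]=0$.
\end{itemize}

\begin{lemma}\label{one}
Let $u\in\mathbb D^\infty$ have rank at least $j\ge0$, and let $c_i$ be deterministic vectors. Then
\[
\sum_iu(Y_i)c_i=\cO(\sqrt a),\qquad a=\sum_{i,l}|R_{il}|^j|c_i||c_l|\le\rho_j\sum_i|c_i|^2 .
\]
\end{lemma}

\begin{proof}
The sum is $\delta^j$ applied to $\sum_iS^ju(Y_i)\,e_i^{\otimes j}\otimes c_i$. With $w=(S^ju)^{(k)}$, the $k$th derivative of this tensor has squared norm at most $\sum_{i,l}|R_{il}|^j|c_i||c_l||w(Y_i)w(Y_l)|$. Apply Minkowski's inequality in $L^{p/2}$.
\end{proof}

Double sums are controlled by
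\[
\Sigma(c,a,b)=\sum_{i,l,i',l'}|R_{il}|^c|R_{i'l'}|^c|R_{ii'}|^a|R_{ll'}|^b=\tr(A_cA_aA_cA_b),
\]
which is nonincreasing in each argument and symmetric in $a$ and $b$.

\begin{lemma}\label{two}
1) Suppose that each partial derivative of $\phi_{il}:\R^2\to\R$, of any order $k\ge0$, evaluated at $(Y_i,Y_l)$, is bounded in each $L^p$ uniformly. Then
\begin{equation}\label{double}
\sum_{i,l}R_{il}^c\,\phi_{il}(Y_i,Y_l)\,e_i^{\otimes a}\otimes e_l^{\otimes b}=\cO\big(\Sigma(c,a,b)^{1/2}\big).
\end{equation}
2) Let $u,w\in\mathbb D^\infty$ be odd, of ranks at least $\mu-1$ and $\nu-1$. Put $M=\sum_{i,l}R_{il}u(Y_i)w(Y_l)$. Then $M-EM=\cO(\max\Sigma(c,a,b)^{1/2})$, where the maximum is over the nonnegative integers with
\[
c\ge1,\qquad a+b\ge2,\qquad c+a\ge\mu,\qquad c+b\ge\nu .
\]
\end{lemma}

\begin{proof}
1) Expand the squared norm and use Minkowski's inequality. Up to the order of the tensor factors, the derivatives are finite sums of expressions of the same form, with larger $a$ or $b$.

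2) Since $M$ is even, it suffices to estimate $D^2M$. Call a sum (\ref{double}) admissible if $c\ge1$, $a+b\ge2$ and $\phi_{il}(x,y)=\tilde u(x)\tilde w(y)$, where $\tilde u$ and $\tilde w$ have ranks at least $\mu-c-a$ and $\nu-c-b$. Then $D^2M$ is a finite sum of admissible sums.

If $c+a<\mu$, then $\tilde u$ is centered, and
\[
\tilde u(Y_i)\tilde w(Y_l)=\delta\big(S\tilde u(Y_i)\tilde w(Y_l)e_i\big)+R_{il}\,S\tilde u(Y_i)\tilde w'(Y_l).
\]
The sum is therefore the divergence of an admissible sum with indices $(c,a+1,b)$, plus an admissible sum with indices $(c+1,a,b)$. The same applies with the roles exchanged if $c+b<\nu$. After at most $\mu+\nu$ steps, every term has $c+a\ge\mu$ and $c+b\ge\nu$, and part 1 applies.
\end{proof}

The last lemma is a form of the principle of non-stationary phase.

\begin{lemma}\label{phase}
Let $X=\cO(1)$ be a polynomial vector field, $\cX=\langle X,D\,\cdot\,\rangle$ and $T\ge1$. Let $\Phi$ be a real smooth variable whose derivatives have all moments. Assume that
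\[
T\cX\Phi=P+B,
\]
where $B=\cO(1)$ and $P\ge0$ is a polynomial with $|\cX^jP|\le W_jP$ for some $W_j=\cO(1)$, $j\ge1$. Then for each $Z=\cO(1)$ and each integer $J\ge1$ there is a nonnegative $W=\cO(1)$ such that
\[
|E[h(\Phi)Z]|\le\|h\|_\infty\,E\big[W(1+P)^{-J}\big]
\]
for all Schwartz functions $h$ with $\hat h=0$ on $(-T/2,T/2)$.
\end{lemma}

\begin{proof}
Define $h_j$ by $\hat h_j(t)=(T/\ii t)^j\hat h(t)$, so that $h_{j+1}'=Th_j$. For $j\ge1$, the function $(1-\chi(4x))(\ii x)^{-j}$ and its derivative are square integrable, so it is the Fourier transform of an integrable function. This gives Bohr's inequality $\|h_j\|_\infty\le C_j\|h\|_\infty$.

By the chain rule, $(1+P)h_j(\Phi)=\cX[h_{j+1}(\Phi)]+(1-B)h_j(\Phi)$. Multiply by $Z/(1+P)$ and integrate by parts:
\[
E[h_j(\Phi)Z]=E\Big[h_{j+1}(\Phi)\,\big(\delta(X)-\cX\big)\frac{Z}{1+P}\Big]+E\Big[h_j(\Phi)\frac{(1-B)Z}{1+P}\Big].
\]
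Starting from $j=0$ and applying this identity $J$ times, we get $2^J$ terms $E[h_j(\Phi)(1+P)^{-J}Z']$ with $j\le J$. Each $Z'$ is a universal polynomial in $\cX^kZ$, $\cX^kB$, $\cX^k\delta(X)$ and $\cX^kP/(1+P)$, for $k\le J$. By the hypotheses and the inequality $|x|\le1+|x|^2$, each of these is bounded in modulus by a variable that is $\cO(1)$.
\end{proof}

\section{General stationary sequences}

\subsection{One bound for the central and non-central regimes}

Let $f=a_0+a_2H_2+a_4H_4+\cdots$ be an even function in $\mathbb D^\infty$ with $a_2\ne0$. Define
\[
V_n=\sum_{i=0}^{n-1}\big(f(Y_i)-a_0\big),\qquad F_n=\frac{V_n}{\sqrt{\Var V_n}},\qquad
G_n=\frac{a_2\sum_{i=0}^{n-1}H_2(Y_i)+s_nN}{\sqrt{\Var V_n}},
\]
where $s_n^2=\sum_{k\ge4}k!\,a_k^2\sum_{i,l}R_{il}^k$, so that $\Var G_n=1$. Let $\ell_1\ge\ell_2\ge\cdots\ge0$ be the eigenvalues of $R/|R|$, completed by zeros. Thus $\sum\ell_k^2=1$, and $\sum_iH_2(Y_i)$ has the law of $|R|\sum_k\ell_k(\xi_k^2-1)$. Put
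\[
\eta_n=\frac{|R|}{n},\qquad \varepsilon_n=\Big(\sum_{k\ge3}\ell_k^2\Big)^{1/2},\qquad \beta_n=\frac{|R^{\circ2}|}{|R|}.
\]
All three numbers are at most $1$, and $\eta_n\ge n^{-1/2}$.

\begin{theorem}\label{main}
1) There is a constant $C$, depending only on $f$, such that for every covariance $r$ and every $n\ge1$,
\begin{equation}\label{bounds}
d_W(F_n,G_n)\le C\eta_n,\qquad d_{TV}(F_n,G_n)\le\frac{C\eta_n}{\sqrt{\eta_n+\varepsilon_n}}\le C\sqrt{\eta_n}.
\end{equation}
2) If $(\eta_n)$ is regularly varying with negative index, then $\liminf\varepsilon_n>0$, and so $d_{TV}(F_n,G_n)=O(\eta_n)$. In particular, for $c_0>0$,
\[
d_{TV}(F_n,G_n)=
\begin{cases}
O(n^{-1/2})&\text{if }\sum_kr(k)^2<\infty,\\
O\big((n^{-1}\log n)^{1/2}\big)&\text{if }|r(k)|\sim c_0|k|^{-1/2},\\
O(n^{-\alpha})&\text{if }|r(k)|\sim c_0|k|^{-\alpha},\ 0<\alpha<\frac12 .
\end{cases}
\]
\end{theorem}

\begin{proof}
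We drop the index $n$ from $\eta_n,\varepsilon_n,\beta_n$ and put $\tau=|R|=n\eta$. Write $(f-a_0)/a_2=H_2+g$, where $g$ is even and has rank at least $4$. Choose coordinates in which $\Lambda=\tau^{-1}\sum_ie_i\otimes e_i$ equals $\operatorname{diag}(\ell_k)$. Set
\[
Q=\frac1\tau\sum_iH_2(Y_i)=\sum_k\ell_k(\xi_k^2-1),\qquad U=\frac1\tau\sum_ig(Y_i),\qquad v=\frac1\tau\sum_iSg(Y_i)e_i .
\]
Then $U=\delta(v)$ and $\sigma^2:=EU^2\le\beta^2Eg(N)^2$. The laws of $F_n$ and $G_n$ are those of
\[
F=Q+U\qquad\text{and}\qquad G=Q+\sigma N,
\]
multiplied by the same factor $\pm(2+\sigma^2)^{-1/2}$. It is therefore enough to compare $F$ and $G$. For $0\le s\le1$ let $\Phi_s=Q+sU$ and $\sigma_s=\sigma\sqrt{1-s^2}$.

\medskip\noindent\emph{Step 1: estimates on $U$.}
By (\ref{fejer}) and $\rho_3^2\le\rho_2\rho_4$,
\begin{equation}\label{rho}
\rho_2\le4\tau\eta,\qquad\rho_3\le4\beta\tau\eta,\qquad\rho_4\le4\beta^2\tau\eta .
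\end{equation}
We claim that, for every complex diagonal matrix $K$ and for $w=v$ or $w=DU$,
\begin{align}
Kw&=\cO\big((\beta\eta|K^2|)^{1/2}\big),&\tr(K\,Dw)&=\cO(\eta|K|),\label{e1}\\
\langle DU,Kv\rangle&=\cO(\beta\eta|K|),&\langle DU,v\rangle-\sigma^2&=\cO(\beta\eta).\label{e2}
\end{align}
In both cases $w=\tau^{-1}\sum_iu(Y_i)e_i$, with $u$ odd and of rank at least $3$. We have $\sum_i|Ke_i|^2=\tau\sum_k|K_{kk}|^2\ell_k\le\tau|K^2|$, so Lemma \ref{one} with $j=3$ gives the first estimate.

Next, $\tr(K\,Dw)=\tau^{-1}\sum_iu'(Y_i)\langle Ke_i,e_i\rangle$. The Gram matrix of the tensors $e_i\otimes e_i$ is $A_2$, so $\sum_i|\langle Ke_i,e_i\rangle|^2\le\rho_2|K|^2$. Lemma \ref{one} with $j=2$ gives the second estimate. The third follows from the first, applied to a diagonal square root of $K$.

For the fourth, note that $E\langle DU,v\rangle=\sigma^2$ and use Lemma \ref{two} with $\mu=\nu=4$. Up to exchanging $a$ and $b$, every triple $(c,a,b)$ allowed there dominates one of $(4,0,2)$, $(3,1,1)$, $(2,2,2)$, $(1,3,3)$. Since $|A_1|=\tau$ and $|A_2|=\beta\tau$,
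\[
\Sigma(4,0,2)\le\rho_4^2\tau^2,\qquad\Sigma(3,1,1)=\Sigma(1,3,3)\le\rho_3^2\tau^2,\qquad\Sigma(2,2,2)\le\rho_2^2\beta^2\tau^2 .
\]
By (\ref{rho}), each of these is at most $16\beta^2\eta^2\tau^4$. This proves the claim.

\medskip\noindent\emph{Step 2: the eigenvalues at frequency $T$.}
For $1\le T\le1/\eta$, let
\[
\theta_k=\min(1,T\ell_k),\qquad\Theta=\operatorname{diag}(\theta_k),\qquad b=b(T)=|\Theta| .
\]
Then $b\ge b(1)=1$. We show that
\begin{equation}\label{beta}
T\beta\le5b .
\end{equation}
Split $R=R'+R''$ spectrally, where $R'$ carries the eigenvalues with $T\ell_k>1$. Then $\tr R'\le\tau\sum_k\theta_k\ell_k\le\tau b$ and $|R''|\le\tau b/T$. Since $R'$ is positive semidefinite and $|R^{\circ3}|\le\beta\tau$,
\[
\beta^2\tau^2=\tr(R\,R^{\circ3})\le\rho_3\tr R'+|R''|\,|R^{\circ3}|\le\beta\tau^2b\,(4\eta+1/T).
\]
As $\eta\le1/T$, this gives (\ref{beta}).

\medskip\noindent\emph{Step 3: the characteristic functions.}
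For $t\in\R$ put $K_t=(I-2\ii t\Lambda)^{-1}-I$ and $w=v+K_tv$. Then $2\ii t\Lambda w=K_tv$. Since $DQ=2\Lambda\xi$,
\[
\ii t\langle DQ,w\rangle=\langle\xi,K_tv\rangle=\delta(K_tv)+\tr(K_t\,Dv).
\]
Insert this in $E[e^{\ii t\Phi_s}\delta(w)]=\ii tE[e^{\ii t\Phi_s}\langle DQ+sDU,w\rangle]$. We have $\delta(w)=U+\delta(K_tv)$, so the terms containing $\delta(K_tv)$ cancel, and
\begin{equation}\label{res}
E[e^{\ii t\Phi_s}U]=E\Big[e^{\ii t\Phi_s}\big(\tr(K_t\,Dv)+\ii ts\langle DU,v+K_tv\rangle\big)\Big].
\end{equation}
The derivative in $s$ of $Ee^{\ii t(\Phi_s+\sigma_sN)}$ is $\ii tE[e^{\ii t(\Phi_s+\sigma_sN)}(U-\ii ts\sigma^2)]$. Hence
\begin{equation}\label{Delta}
\Delta(t):=Ee^{\ii tF}-Ee^{\ii tG}=\ii t\int_0^1E\big[e^{\ii t(\Phi_s+\sigma_sN)}Z_{s,t}\big]\,ds,
\end{equation}
where
\[
Z_{s,t}=\tr(K_t\,Dv)+\ii ts\big(\langle DU,v\rangle-\sigma^2\big)+\ii ts\langle DU,K_tv\rangle .
\]
Suppose that $T/4\le|t|\le4T$, or that $T=1$ and $|t|\le4$. For each $j\ge0$, the $k$th diagonal entry of $T^j\partial_t^jK_t$ then has modulus at most $C_j\theta_k$. By (\ref{e1}), (\ref{e2}) and (\ref{beta}), for these $t$,
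\begin{equation}\label{Z}
T^j\partial_t^jZ_{s,t}=\cO(\eta b+T\beta\eta+T\beta\eta b)=\cO(\eta b^2).
\end{equation}

\medskip\noindent\emph{Step 4: smoothing.}
Let $1\le T\le1/\eta$ and $Z=\cO(1)$. Let $h$ be a Schwartz function with $\hat h=0$ on $(-T/2,T/2)$. We prove that
\begin{equation}\label{decay}
|E[h(\Phi_s)Z]|\le C\,b^{-2}\,\omega(T)\|h\|_\infty,\qquad\omega(T):=\frac{1}{\sqrt T\,(1+T\varepsilon)} .
\end{equation}
Take $X=\Theta\xi/b=\cO(1)$ in Lemma \ref{phase}, with
\[
P=T\cX Q=\frac2b\sum_kT\ell_k\theta_k\xi_k^2,\qquad
B=sT\cX U=\frac{sT}b\big(\delta(\Theta DU)+\tr(\Theta D^2U)\big).
\]
Since $\cX\xi_k^2=2\theta_k\xi_k^2/b$, we have $0\le\cX^jP\le2^jP$. By (\ref{e1}) and (\ref{beta}),
\[
B=\cO\big(Tb^{-1}\sqrt{\beta\eta b}+T\eta\big)=\cO(1).
\]
So the lemma applies with $J=10$. It remains to bound $E[W(1+P)^{-10}]$ for a nonnegative $W=\cO(1)$.

Let $\mathcal I=\{k\le3:T\ell_k>1\}$ and $P_0=\sum_{k>3}\theta_k^2\xi_k^2$. The variable $b(1+P)$ is at least $1+P_0$, and at least $1+T\ell_k\xi_k^2$ for each $k\in\mathcal I$. Therefore
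\[
(1+P)^{-10}\le b^{10}(1+P_0)^{-7}\prod_{k\in\mathcal I}\psi_k'(\xi_k),\qquad\psi_k(x)=\int_0^x\frac{dy}{1+T\ell_ky^2},
\]
and $|\psi_k|\le C(1+T\ell_k)^{-1/2}$ for $k\in\mathcal I$. Integrate by parts once in each $\xi_k$, $k\in\mathcal I$. This replaces $\psi_k'$ by $\psi_k$, and $W$ by $\prod_{k\in\mathcal I}(\xi_k-\partial/\partial\xi_k)W=\cO(1)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{mid}
E[W(1+P)^{-10}]\le Cb^{10}\,\|(1+P_0)^{-7}\|_{L^2}\prod_{k\le3}(1+T\ell_k)^{-1/2}.
\end{equation}

Put $m=EP_0\ge b^2-3$. As $1+2x\ge3^x$ on $[0,1]$, we have $Ee^{-P_0}\le3^{-m/2}$. The event $\{P_0\le m/2\}$ thus has probability at most $(e/3)^{m/2}$, and
\[
\|(1+P_0)^{-7}\|_{L^2}\le C(1+m)^{-7}\le Cb^{-14}.
\]
For $j\ge k$ we have $\theta_j\ge T\ell_j/(1+T\ell_k)$, whence
\[
1+T\Big(\sum_{j\ge k}\ell_j^2\Big)^{1/2}\le2b\,(1+T\ell_k).
\]
The left side is $1+T$ for $k=1$, and at least $1+T\varepsilon$ for $k=2,3$. So the product in (\ref{mid}) is at most $Cb^{3/2}\omega(T)$. The total power of $b$ is $-5/2$, and (\ref{decay}) follows.

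\medskip\noindent\emph{Step 5: summation over frequencies.}
Let $T_*$ be the largest of the numbers $1,2,4,\dots$ that does not exceed $1/\eta$. Decompose a Schwartz function as
\begin{equation}\label{LP}
h=h_*+\sum_{T=1,2,4,\dots,T_*}h_T,
\end{equation}
where $\hat h_1=\chi\hat h$, $\hat h_T(t)=(\chi(t/T)-\chi(2t/T))\hat h(t)$ for $T\ge2$, and $\hat h_*(t)=(1-\chi(t/T_*))\hat h(t)$. Put $L(T)=\min(\|h'\|_\infty,T\|h\|_\infty)$. Writing the multipliers as convolutions gives
\[
\|h_T'\|_\infty\le CL(T),\qquad\|h_*\|_\infty\le CL(T_*)/T_*\le C\eta L(T_*).
\]

Fix a smooth function $\tilde\chi$ that equals $1$ on $\{\frac12\le|x|\le2\}$ and is supported in $\{\frac14\le|x|\le4\}$. For $T=1$ use $\tilde\chi(x)=\chi(x/2)$ instead. By Fourier inversion in $x$ and (\ref{Z}) with $j\le2$,
\[
\tilde\chi(x)Z_{s,Tx}=\int e^{\ii xy}\tilde Z_{s,T}(y)\,dy,\qquad\tilde Z_{s,T}(y)=\cO\Big(\frac{\eta b^2}{1+y^2}\Big).
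\]
Integrating (\ref{Delta}) against $\hat h_T$, we obtain
\[
Eh_T(F)-Eh_T(G)=\int_0^1\!\!\int E\big[h_T'(\Phi_s+\sigma_sN+y/T)\,\tilde Z_{s,T}(y)\big]\,dy\,ds .
\]
For $T\ge2$, condition on $N$ and apply (\ref{decay}) to a translate of $h_T'$. The powers of $b$ cancel, and
\[
|Eh_T(F)-Eh_T(G)|\le C\eta\,\omega(T)L(T).
\]
For $T=1$ this bound is immediate, since $b=1$ and $\omega(1)\ge\frac12$. Finally, (\ref{decay}) with $Z=1$, $T=T_*$ and $s=0,1$ gives $|Eh_*(F)|+|Eh_*(G)|\le C\eta\,\omega(T_*)L(T_*)$. Summing over dyadic $T\le T_*$, we get
\[
d_W(F,G)\le C\eta\sum_TT^{-1/2}\le C\eta,\qquad
d_{TV}(F,G)\le C\eta\sum_T\frac{\sqrt T}{1+T\varepsilon}\le\frac{C\eta}{\sqrt{\max(\eta,\varepsilon)}} .
\]
This proves part 1.

\medskip\noindent\emph{Step 6: proof of part 2.}
Let $-a<0$ be the index of $(\eta_n)$. Fix an integer $p$ with $p^a\ge2$, and put $m=\lfloor n/p\rfloor$. Split $R=R'+R''$, where $R'$ now carries the two largest eigenvalues. Consider $p$ consecutive diagonal blocks of size $m$.

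Each such block of $R$ has norm $m\eta_m$. The blocks of $R'$ are positive semidefinite, so their norms add up to at most $\tr R'\le\sqrt2\,n\eta_n$. The norms of the blocks of $R''$ add up to at most $\sqrt p\,|R''|=\sqrt p\,\varepsilon_nn\eta_n$. Hence
\[
\frac{pm}{n}\,\frac{\eta_m}{\eta_n}\le\sqrt2+\sqrt p\,\varepsilon_n .
\]
The left side tends to $p^a\ge2$, so $\liminf\varepsilon_n>0$. In the three listed cases, $\eta_n$ is equivalent to a positive multiple of the stated rate.
\end{proof}

\subsection{Power variations and optimality}

\begin{theorem}\label{lower}
1) Let $f$ be as in Theorem \ref{main}. There is $c>0$, depending only on $f$, such that
\[
\min\big(d_W(F_n,G_n),\,d_{TV}(F_n,G_n)\big)\ge c\,\eta_n
\]
in each of the following cases.
\begin{itemize}
\item[(a)] $f(x)=x^4$ or $f(x)=x^6$, with $r$ and $n$ arbitrary.
\item[(b)] $a_4\ne0$ and $\beta_n\le c$. The second condition holds for large $n$ if $r(k)\to0$ and $\sum r(k)^2=\infty$.
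\end{itemize}
2) For $f=H_2+H_4$, no bound $d_{TV}(F_n,G_n)\le C\eta_n^{a}$ with $a>\frac12$ holds uniformly in $r$ and $n$.
\end{theorem}

\begin{proof}
We keep the notation of the previous proof.

1) Let $\kappa=EF^3-EG^3=3E[Q^2U]+3E[QU^2]+EU^3$. By (\ref{Delta}) and (\ref{Z}) with $T=1$, we have $|\Delta^{(4)}|\le C\eta$ on $[-1,1]$. The first two moments of $F$ and $G$ agree, so for $0<t\le1$,
\[
2\min\big(d_W(F,G),d_{TV}(F,G)\big)\ge|\Delta(t)|\ge|\kappa|t^3/6-C\eta t^4 .
\]
It suffices to prove $|\kappa|\ge c\eta$ and then to fix a small $t$. The product formula and the Cauchy--Schwarz inequality give
\[
E[Q^2U]=\frac{24a_4}{a_2\tau^3}\sum_i\Big(\sum_lR_{il}^2\Big)^2,\qquad|E[Q^2U]|\ge24\,|a_4/a_2|\,\eta .
\]

In case (a), all Hermite coefficients are nonnegative and $a_4>0$. Every term of $\kappa$ is a nonnegative multiple of some $\tr(R^{\circ x}R^{\circ y}R^{\circ z})$ with $x+y,\,y+z,\,z+x\in\{2,4,6\}$. If $x,y,z$ are even, the three matrices have nonnegative entries. Otherwise $x,y,z$ are all odd, and two of them are equal. The trace is then $\tr(A^2A')$, with $A$ and $A'$ positive semidefinite by Schur's theorem. So every term is nonnegative, and $\kappa\ge3E[Q^2U]\ge c\eta$.

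In case (b), we integrate by parts, using $U=\delta(v)$ and $\langle DQ,v\rangle=2\delta(\Lambda v)+2\tr(\Lambda Dv)$. With $M=\langle DU,v\rangle-\sigma^2$, this gives
\[
EU^3=2E[UM],\qquad E[QU^2]=E[QM]+2E\langle DU,\Lambda v\rangle+2E[U\tr(\Lambda Dv)] .
\]
Both are at most $C\beta\eta$ in modulus, by (\ref{e1}), (\ref{e2}) and $\sigma\le C\beta$. Thus $|\kappa|\ge c\eta$ when $\beta$ is small. The last assertion of (b) follows from $\beta^2\le4\rho_4/\rho_2$.

2) Let $0<\varrho\le\frac16$ and $Y_i=\sqrt\varrho\,\zeta+\sqrt{1-\varrho}\,\zeta_i$, where $\zeta$ and the $\zeta_i$ are independent standard normal variables. Then $\eta_n\to\varrho$. By the law of large numbers given $\zeta$, almost surely,
\[
F\to H_2(\zeta)+\varrho H_4(\zeta)\ge-1+3\varrho,\qquad G\to\zeta^2-1+\sqrt{24}\,\varrho N .
\]
The second limit is smaller than $-1$ on the event $\{\zeta^2\le\varrho,\ N\le-1\}$. Hence $\liminf_nd_{TV}(F_n,G_n)\ge c\sqrt\varrho$, with $c>0$ absolute. Let $\varrho\to0$.
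\end{proof}

\subsection{Normal and Rosenblatt limits}

We now return to the two conclusions of \cite[Theorem 2]{EV}. The cumulants of the standardized quadratic variation $Q/\sqrt2$ are $\kappa_{3,n}=2^{3/2}\sum\ell_k^3$ and $\kappa_{4,n}=12\sum\ell_k^4$.

\begin{corollary}\label{limits}
Let $f$ be as in Theorem \ref{main}, and let $c_0>0$.

1) For all $r$ and $n$, with positive constants depending only on $f$,
\[
c\,\kappa_{3,n}-C\eta_n\le d_{TV}(F_n,N)\le C\kappa_{3,n}\le C\kappa_{4,n}^{1/2}.
\]
If $r(k)\sim c_0|k|^{-\alpha}$, the exact order of $d_{TV}(F_n,N)$ is $n^{3/2-3\alpha}$ for $\frac12<\alpha<\frac23$, and $(\log n)^{-3/2}$ for $\alpha=\frac12$.

2) If $Y$ is ergodic, then $d_{TV}(F_n,G_n)\to0$, and every subsequence of $(F_n)$ that converges in law converges in total variation. This applies to the Rosenblatt limit of \cite{Ta,DM}, which occurs when $r(k)\sim c_0|k|^{-\alpha}$ with $0<\alpha<\frac12$.
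\end{corollary}

\begin{proof}
1) Put $\gamma=\sum\ell_k^3$. Since $\sum\ell_k=1/\eta$ and $\sum\ell_k^2=1$, the Cauchy--Schwarz inequality gives $\eta\le\gamma\le(\sum\ell_k^4)^{1/2}$. For the upper bound we may assume $\gamma\le\frac18$. Then $\ell_1\le\frac12$ and $\varepsilon^2\ge\frac12$, so $d_{TV}(F_n,G_n)\le C\gamma$.

By \cite{NP}, a unit variance element of the second chaos is within $C\max(|\kappa_3|,\kappa_4)$ of $N$ in total variation. Hence $d_{TV}(G_n,N)\le d_{TV}(Q/\sqrt2,N)\le C\gamma$.

For the lower bound, $Ee^{\ii G/2}$ has modulus at least $e^{-1/4-\sigma^2/8}$. Its argument is $-\frac12\sum(\ell_k-\arctan\ell_k)$, which lies in $[-\gamma/6,-\gamma/12]$. By the Wasserstein bound in (\ref{bounds}), $|\operatorname{Im}Ee^{\ii F/2}|\ge c\gamma-C\eta$. A centered normal law has a real characteristic function, so the lower bound follows.

For $\frac12\le\alpha<\frac23$, dominated convergence gives
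\[
n^{3\alpha-3}\tr R^3\to c_0^3\int_{[0,1]^3}\big(|x-y||y-z||z-x|\big)^{-\alpha}dx\,dy\,dz\in(0,\infty).
\]
Moreover, $\tau^2$ has order $n$ for $\alpha>\frac12$ and order $n\log n$ for $\alpha=\frac12$. So $\gamma=\tau^{-3}\tr R^3$ has the stated order, and $\eta=o(\gamma)$.

2) We have $2\eta_n^2=\Var(n^{-1}\sum_{i<n}Y_i^2)$, which tends to $0$ by the mean ergodic theorem. Thus $d_{TV}(F_n,G_n)\to0$ by (\ref{bounds}). The $G_n$ are Gaussian polynomials of degree two and variance one, so by hypercontractivity their limits in law have variance one. For Gaussian polynomials of bounded degree, convergence in law to a nonconstant limit implies convergence in total variation \cite{NPo}.
\end{proof}

\subsection{Higher Hermite rank}

Let $f\in\mathbb D^\infty$ be even and nonconstant, and let $d\ge2$ be the smallest positive index with $a_d\ne0$. Define $G_n$ as before, with $a_dH_d$ in place of $a_2H_2$ and with the sum defining $s_n^2$ taken over $k>d$. The definition of $\eta_n$ is unchanged.

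\begin{theorem}\label{higher}
1) There is $C$, depending only on $f$, such that for all $r$, all $n$ and all Schwartz functions $h$,
\[
|Eh(F_n)-Eh(G_n)|\le C\eta_n\max_{2\le k\le d+3}\|h^{(k)}\|_\infty,\qquad d_{TV}(F_n,G_n)\le C\eta_n^{1/(4d(d+4))}.
\]
2) If the standardized sums $\sum_{i<n}H_d(Y_i)$ converge in law to $N$, then $d_{TV}(F_n,G_n)=O(\eta_n)$.
\end{theorem}

\begin{proof}
Write $(f-a_0)/a_d=H_d+g$, and put $\bar\tau^2=n\rho_d$, $Q=\bar\tau^{-1}\sum_iH_d(Y_i)$ and $U=\bar\tau^{-1}\sum_ig(Y_i)$. Define $\sigma,\sigma_s,\Phi_s,F,G$ as before. Both $Q$ and $U$ are $\cO(1)$ by Lemma \ref{one}, and $EQ^2\ge d!/4$ by (\ref{fejer}). So it is again enough to compare $F$ and $G$.

The numbers $m_a=\rho_a/(2n-1)$ are the moments of $|r(k)|$ for $k$ uniform on $\{|k|<n\}$. They are log-convex in $a$, with $m_0=1$ and $m_1^2\le m_2\le4\eta^2$. We also use
\begin{equation}\label{holder}
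\sum_l|R_{lj}|^a|R_{il}|^{d-a}\le\rho_d\quad(0\le a\le d),\qquad
\Sigma(c,a,b)\le2\bar\tau^4\eta^2\quad(c\ge d,\ a+b\ge2).
\end{equation}
The first bound is H\"older's inequality. The second follows from $|R_{ii'}|^a|R_{ll'}|^b\le R_{ii'}^2+R_{ll'}^2$.

\medskip\noindent\emph{Smooth test functions.}
Let $\partial_j=\langle e_j,D\,\cdot\,\rangle$. For $1\le a\le d$, Lemma \ref{one} with rank $d-a$ and (\ref{holder}) give
\[
\partial_j^a\Phi_s=\bar\tau^{-1}\sum_iR_{ij}^a\,(H_d+sg)^{(a)}(Y_i)=\cO\big(\sqrt{\rho_a\rho_d}/\bar\tau\big)=\cO(\sqrt{m_a}).
\]
With the even function $u=S^{d+2}g$, we have
\[
E[h'(\Phi_s)U]=\bar\tau^{-1}\sum_jE\big[u(Y_j)\,\partial_j^{d+2}\big(h'(\Phi_s)\big)\big].
\]
By Fa\`a di Bruno's formula, the last derivative is the sum of the terms $h^{(k+1)}(\Phi_s)\prod_{p\le k}\partial_j^{\alpha_p}\Phi_s$. The sum is over the partitions of $\{1,\dots,d+2\}$, and $\alpha_1,\dots,\alpha_k$ are the sizes of the blocks.

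If all blocks have size at most $d$, then $(d,2,0,\dots,0)$ majorizes $(\alpha_1,\dots,\alpha_k)$. Log-convexity gives $\prod_pm_{\alpha_p}\le m_dm_2$. The weight of $h^{(k+1)}(\Phi_s)$ is then $\cO(n\bar\tau^{-1}\sqrt{m_dm_2})=\cO(\eta)$.

There remain the partition with one block, and the $d+2$ partitions with block sizes $d+1$ and $1$. In the latter we write $h'''(\Phi_s)\partial_j\Phi_s=\partial_j(h''(\Phi_s))$ and integrate by parts. Since $\partial_j^{d+1}Q=0$, these partitions together contribute $sE[h''(\Phi_s)M]$, where
\[
M=\bar\tau^{-1}\sum_j\Big(u(Y_j)\,\partial_j^{d+2}U+(d+2)\,\delta\big(u(Y_j)(\partial_j^{d+1}U)e_j\big)\Big).
\]
The variable $M$ is even and has mean $\sigma^2$. It has the form $\bar\tau^{-2}\sum_{i,j}R_{ij}^{d+1}\phi_{ij}(Y_i,Y_j)$, with $\phi_{ij}$ as in Lemma \ref{two}. By (\ref{double}) and (\ref{holder}), $D^2M=\cO(\eta)$, and so $M-\sigma^2=\cO(\eta)$.

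The derivative in $s$ of $Eh(\Phi_s+\sigma_sN)$ is $E[h'(\Phi_s+\sigma_sN)U]-s\sigma^2Eh''(\Phi_s+\sigma_sN)$. Applying the above to translates of $h$, we conclude that
\begin{equation}\label{rep}
Eh(F)-Eh(G)=\sum_{k=2}^{d+3}\int_0^1E\big[h^{(k)}(\Phi_s+\sigma_sN)Z_s^{(k)}\big]\,ds,\qquad Z_s^{(k)}=\cO(\eta).
\end{equation}
This proves the first bound.

\medskip\noindent\emph{Total variation.}
Apply Lemma \ref{two}, with $\mu=d$ and $\nu=d+2$, to the centered variable $\langle DQ,DU\rangle$. The triples with $c\ge d$ are covered by (\ref{holder}). If $1\le c<d$, we sum first over $i$ and then use log-convexity:
\[
\Sigma(c,a,b)\le n\rho_d\,\rho_c\,\rho_{d+1-c}\le n\rho_d^2\rho_1\le4\bar\tau^4\eta .
\]
Hence $\langle DQ,DU\rangle=\cO(\sqrt\eta)$.

For $1\le T\le\eta^{-1/2}$, take $X=DQ$, $P=T|DQ|^2$ and $B=sT\langle DQ,DU\rangle=\cO(1)$ in Lemma \ref{phase}. Since $\cX DQ=D^2Q\,DQ$, induction gives $\cX^jP=T\langle M_jDQ,DQ\rangle$, with matrices $M_j=\cO(1)$ for $j\ge1$. So the hypotheses of the lemma hold, and for $Z$ and $h$ as there,
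\begin{equation}\label{decay2}
|E[h(\Phi_s)Z]|\le C_J\|h\|_\infty\,\big\|(1+T|DQ|^2)^{-J}\big\|_{L^2}.
\end{equation}

By the Carbery--Wright inequality \cite{CW}, a nonzero nonnegative Gaussian polynomial of degree $k$ is below $x$ times its mean with probability at most $Ckx^{1/k}$. With $k=2d-2$ and $J=1$, the norm in (\ref{decay2}) is therefore at most $CT^{-1/(4d)}$. Split $\hat h$ by means of $\chi(t/T)$, and use (\ref{rep}) for the low frequencies and (\ref{decay2}) for the high ones. This gives
\[
d_{TV}(F,G)\le C\big(\eta T^{d+3}+T^{-1/(4d)}\big).
\]
The choice $T=\eta^{-1/(d+4)}$ completes part 1.

For an asymptotically standard normal sequence in a fixed chaos, each negative moment of the norm of the gradient is eventually bounded \cite[Theorem 3]{HMP}. Under the hypothesis of part 2, the norm in (\ref{decay2}) with $J=d+4$ is thus at most $CT^{-d-4}$ for large $n$. Use the decomposition (\ref{LP}), with $T_*$ now the largest dyadic number not exceeding $\eta^{-1/2}$. By (\ref{rep}) and (\ref{decay2}),
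\[
d_{TV}(F,G)\le C\eta\sum_TT^{-1}+CT_*^{-d-4}\le C\eta .\qedhere
\]
\end{proof}

\section{Application to the fractional Ornstein--Uhlenbeck process}

Let $dX_t=-\theta X_t\,dt+dB^H_t$ with $X_0=0$, where $\theta>0$ and $B^H$ is a fractional Brownian motion of index $H\in(0,1)$. Then $X_t=Z_t-e^{-\theta t}Z_0$, where $Z$ is a stationary Gaussian process of variance $\varsigma^2=H\Gamma(2H)\theta^{-2H}$. Its covariance is equivalent to $H(2H-1)\theta^{-2}|t|^{2H-2}$ for $H\ne\frac12$ \cite[Theorem 2.3]{CKM}, and it is exponential for $H=\frac12$.

Let $q\ge2$ be even. Take $p(x)=x^q$, or take $p=H_q$ and assume $\varsigma\ne1$. Put $\mu(\theta)=Ep(Z_0)$. As in \cite{EV}, the drift is estimated by equating $\mu(\theta)$ with $\hat\mu_n=n^{-1}\sum_{k<n}p(X_k)$. Let $V_n$ and $G_n$ be associated with $Y_k=Z_k/\varsigma$ and $f(x)=p(\varsigma x)$.

\begin{theorem}
There is $C$, depending on $q$, $H$ and $\theta$, such that for $n\ge2$,
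\[
d_W\Big(\frac{n(\hat\mu_n-\mu(\theta))}{\sqrt{\Var V_n}},\,G_n\Big)\le C
\begin{cases}
n^{-1/2}&\text{if }0<H<\frac34,\\
(n^{-1}\log n)^{1/2}&\text{if }H=\frac34,\\
n^{2H-2}&\text{if }\frac34<H<1 .
\end{cases}
\]
\end{theorem}

\begin{proof}
We have $2a_2=\varsigma^2Ep''(Z_0)$. This is positive for $p(x)=x^q$, and it is a positive multiple of $(\varsigma^2-1)^{q/2-1}$ for $p=H_q$. So Theorem \ref{main} applies, and $\eta_n$ has the order displayed. Since $p$ is a polynomial, $E|p(X_k)-p(Z_k)|\le Ce^{-\theta k}$. Moreover, $\Var V_n\ge2a_2^2n$. Replacing $Z$ by $X$ therefore changes the Wasserstein distance by at most $Cn^{-1/2}\le C\eta_n$.
\end{proof}

\end{document}
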